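# ϵ Suboptimality and Finite Termination for Quadratic Programming Using Dual Decomposition: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Bourdais and Guéguen proposed an active set based algorithm, ASBSA, that stops a dual gradient iteration for strictly convex quadratic programming. Their main result has two parts: every returned point is feasible and ϵ suboptimal, and the algorithm stops whenever ϵ exceeds an explicit threshold. We derive the first part in full from one two-sided inequality. The second part is false as stated, and we give a counterexample in four variables. When the iteration converges, the same inequality proves termination above the threshold derived in their proof multiplied by $\kappa-1$, where $\kappa$ is the condition number of the reduced Hessian. Linear growth in $\kappa$ cannot be avoided. After a linear change of variables, which leaves the dual iterates unchanged, convergence implies termination for every $\epsilon>0$.

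*Keywords:* Quadratic programming, Suboptimality, Dual decomposition, Active set

## 1. Introduction

Dual gradient methods solve a quadratic program by inexpensive steps, but their primal iterates may remain infeasible at every finite stage. Stopping early therefore calls for a way to produce a feasible point and certify its cost.

One line of work obtains feasibility by tightening the constraints [2, 3]. Another shows that first order methods identify active constraints in finite time [4, 5]. Dai, Bourdais and Guéguen [1] read a working set off the current primal iterate. They test it by the linear program of [6], and otherwise search the corresponding face by cone programming. Their main result consists of a suboptimality guarantee [1, Proposition 2] and a finite termination claim [1, Lemma 3]. We refer throughout to version 1 of [1]. Its HAL record lists later revisions, which we have not seen.

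This paper makes two contributions.

First, we prove the suboptimality guarantee and a corrected termination theorem from a single inequality, by testing the cone program at the optimal solution itself. The case distinction, the auxiliary norm minimization on each face, the semi-orthogonal factorization and the Poincaré separation theorem used in [1] are not needed. No result of [1] is assumed, and we know of no other proof of its claims.

Second, we show that **the termination claim of [1] is false, so it cannot be proved at its stated strength**. For a convergent iteration, the threshold derived in its proof is valid when $\kappa\le2$. For general $\kappa$ it needs a factor of order $\kappa$, unless the variables are rescaled.

The ingredients are classical. Our inequality is the quadratic case of the standard bounds between the optimality gap and the squared gradient norm [7, Section 9.1.2]. Its left half goes back to Polyak [8] and is also used in [1]. The observation that the working set eventually contains only optimally active constraints appears in the proof of [1, Lemma 2]. What we add is the use of the right half at the optimal solution, and the counterexample.

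Section 2 recalls the problem and the algorithm, Section 3 gives the proof, Section 4 gives the counterexample, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|y\|_R^2=y^TRy$. $C_i$ is the $i$-th row of $C$, and $C_S$ consists of the rows indexed by $S$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

## 2. Problem statement and fundamentals

### 2.1. The quadratic program

For a symmetric positive definite $R\in\mathbb R^{n\times n}$, consider

$$
\mathcal J^*=\min_{y\in Y}\mathcal J(y),\qquad \mathcal J(y)=\tfrac12\|y\|_R^2,\qquad Y=\{y\mid Ay=b,\ Cy\le d\}. \tag{1}
$$

**Assumption 1.** $\operatorname{rank}(A)<n$, and $Y$ is compact with nonempty interior relative to $\{y\mid Ay=b\}$.

Let $y^*$ be the unique minimizer and $\mathcal A^*=\{i\mid C_iy^*=d_i\}$.

**Definition 1.** A point $y$ is an *ϵ primal solution* if $y\in Y$ and $\mathcal J(y)\le\mathcal J^*+\epsilon$.

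### 2.2. The dual iteration

Let $g(\theta,\lambda)=\min_y\{\mathcal J(y)+\theta^T(Ay-b)+\lambda^T(Cy-d)\}$. Starting from index $k=-1$, the iteration is

$$
\begin{aligned}
y^k&=-R^{-1}(A^T\theta^k+C^T\lambda^k),\\
\theta^{k+1}&=\theta^k+\alpha_\theta^k(Ay^k-b),\\
\lambda^{k+1}&=\max\{0,\ \lambda^k+\alpha_\lambda^k(Cy^k-d)\}.
\end{aligned} \tag{2}
$$

Let $g^k_{best}$ be the largest dual value found up to iteration $k$. By weak duality, $g^k_{best}\le\mathcal J^*$.

**Assumption 2.** $y^k\to y^*$ and $g^k_{best}\to\mathcal J^*$.

**Remark 1.** These are the two limits used in [1], in its equations (6) and (28). There, the first is assumed together with the diminishing, Armijo or minimization step size rule [9]. The second then follows, so Assumption 2 adds no restriction. Indeed, expanding the Lagrangian about its minimizer $y^k$ gives

$$
\mathcal J^*-g(\theta^k,\lambda^k)=\tfrac12\|y^k-y^*\|_R^2+(\lambda^k)^T(d-Cy^*),
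$$

so it suffices that $\lambda_i^k\to0$ for $i\notin\mathcal A^*$. For such $i$, eventually $C_iy^k-d_i\le-c$ with $c>0$. Hence $\lambda^k_i$ eventually vanishes if $\sum_k\alpha_\lambda^k=\infty$. This covers diminishing steps, and also Armijo steps, which are bounded below because $\nabla g$ is Lipschitz. A minimization step increases $g$ at least as much as a small fixed step $s$, hence by at least $\min\{\lambda_i^k,sc\}^2/(2s)$. These increases are summable, so again $\lambda_i^k\to0$.

### 2.3. The algorithm and its termination claim

For an index set $S$, put $V_S=\{y\mid Ay=b,\ C_Sy=d_S\}$. If $V_S\neq\emptyset$, let $y_S$ minimize $\mathcal J$ on $V_S$, and write $\mathcal J_S=\mathcal J(y_S)$. Let the columns of $F_S$ be an orthonormal basis of $\ker A\cap\ker C_S$, and define

$$
\beta_S=\min\operatorname{eig}(F_S^TRF_S),\qquad q_S(y)=\frac{\|F_S^TRy\|^2}{2\beta_S}.
$$

If $V_S$ is a single point, set $q_S=0$. Write $F=F_\emptyset$ and $\beta=\beta_\emptyset$. Let $L$ be the largest eigenvalue of the reduced Hessian $F^TRF$, and let $\kappa=L/\beta$.

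**Algorithm 1** (ASBSA, [1, Algorithm 2]). For $k=0,1,\dots$, compute $y^k$ by (2) and put $S=\mathcal A^k:=\{i\mid C_iy^k\ge d_i\}$. If $V_S\ne\emptyset$, run the following tests in order.

1. If $y_S\in Y$ and $\mathcal J_S\le g^k_{best}+\epsilon$, return $y_S$.
2. If some $y\in Y\cap V_S$ satisfies the KKT conditions of (1) with inequality multipliers supported on $S$, return it.
3. If some $y\in Y\cap V_S$ satisfies the following condition, return such a point:

$$
\mathcal J_S+q_S(y)\le g^k_{best}+\epsilon. \tag{3}
$$

Test 2 is the linear program (9) of [1]. Test 3 is its cone program (23), with the cone constraint squared, and it includes the preliminary check (24) because $q_S\ge0$.¹ When $\mathcal A^k$ is large, [1] replaces it by a subset. Our proofs allow any $S\subseteq\mathcal A^k$.

Put $\bar\delta=\min_{y\in Y}\|F^TRy\|$. Lemma 3 of [1] asserts that ASBSA stops whenever $\epsilon>\bar\delta/(2\beta)$. The proof given there argues for the threshold $\bar\delta^2/(2\beta)$, which appears to be the intended one. Section 4 refutes both.

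¹ Both programs also maximize the least slack outside $S$, which only selects among feasible points. The maximum exists when they are feasible, because $Y$ is compact and $S$ omits some constraint. Indeed, if every constraint were tight at $y\in Y$, then $Y$ would contain the ray from $y$ through any other of its points.

## 3. Active set based ϵ suboptimality and termination

### 3.1. A two-sided bound

**Lemma 1.** *For every $S$ and every $y\in V_S$,*

$$
\mathcal J(y)-\mathcal J_S\ \le\ q_S(y)\ \le\ \kappa\,\big(\mathcal J(y)-\mathcal J_S\big). \tag{4}
$$

PROOF. If $V_S$ is a point, all three terms vanish. Otherwise write $y=y_S+F_St$ and $H=F_S^TRF_S$. Optimality of $y_S$ gives $F_S^TRy_S=0$, so

$$
\mathcal J(y)-\mathcal J_S=\tfrac12t^THt,\qquad q_S(y)=\tfrac12t^T(H^2/\beta_S)\,t .
$$

Each eigenvalue of $H$ equals $u^TRu$ for some unit vector $u\in\ker A$, and so lies in $[\beta,L]$. The least one is $\beta_S$. Therefore $H\preceq H^2/\beta_S\preceq\kappa H$. ■

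### 3.2. Properties of ASBSA

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon>0$.*

*(i) Every point returned by ASBSA is an ϵ primal solution.*

*(ii) Under Assumption 2, ASBSA stops after finitely many iterations if*

$$
\epsilon>(\kappa-1)(\mathcal J^*-\mathcal J_\emptyset). \tag{5}
$$

*In particular, it stops if $\epsilon>(\kappa-1)\,\bar\delta^2/(2\beta)$.*

PROOF. (i) Test 2 returns a KKT point, which is $y^*$. A point $y$ returned by Test 1 or Test 3 lies in $Y\cap V_S$ and satisfies (3), since $q_S(y_S)=0$. By the left half of (4),

$$
\mathcal J(y)\le\mathcal J_S+q_S(y)\le g^k_{best}+\epsilon\le\mathcal J^*+\epsilon .
$$

(ii) For large $k$, every constraint that is strict at $y^*$ is strict at $y^k$. Thus $S\subseteq\mathcal A^*$, and so $y^*\in Y\cap V_S$. The right half of (4) and $\mathcal J_S\ge\mathcal J_\emptyset$ give

$$
\mathcal J_S+q_S(y^*)\le\mathcal J^*+(\kappa-1)(\mathcal J^*-\mathcal J_S)\le\mathcal J^*+(\kappa-1)(\mathcal J^*-\mathcal J_\emptyset).
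$$

By (5) and $g^k_{best}\to\mathcal J^*$, the right side is less than $g^k_{best}+\epsilon$ for large $k$. Then $y^*$ satisfies (3), and the algorithm stops.

Finally, minimizing the left half of (4) over $y\in Y$, with $S=\emptyset$, gives $\mathcal J^*-\mathcal J_\emptyset\le\bar\delta^2/(2\beta)$. ■

Part (i) contains Proposition 2 of [1] at full strength. Neither part needs strict complementarity or linear independence of the constraints.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\kappa\le2$, ASBSA stops for every $\epsilon>\bar\delta^2/(2\beta)$. If $\kappa=1$, it stops for every $\epsilon>0$.*

*(b) For any positive definite $R$ and every $\epsilon>0$, ASBSA applied to (1) in the variables $z=R^{1/2}y$, with the same initial multipliers and step sizes, stops and yields an ϵ primal solution of (1).*

PROOF. Part (a) is immediate from Theorem 1. For (b), the substitution preserves objective values, constraint residuals and the dual function. The multipliers are therefore unchanged, $z^k=R^{1/2}y^k$, and both assumptions still hold. The new Hessian is $I$, so $\kappa=1$ and Theorem 1 applies. ■

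In the original variables, (b) simply replaces (3) by $\mathcal J(y)\le g^k_{best}+\epsilon$, which is still a second order cone constraint. This one change gives the conclusion sought in [1] with no threshold. All the test problems of [1] have $R=I$, so (a) is consistent with the termination observed there for tolerances far below its threshold.

**Remark 2.** Theorem 1(ii) concerns the algorithm as displayed in [1], where Test 3 is repeated as $g^k_{best}$ improves. As an optional economy, [1] suggests solving the cone program only once per working set. To retain both this economy and the theorem, minimize $q_S$ over $Y\cap V_S$ once, store the minimizer, and recheck (3) at that point whenever $S$ recurs.

## 4. A counterexample to the original threshold

Fix $m\ge10$ and take $R=\operatorname{diag}(1,1,m^2,1)$. The equality constraint is $y_4=0$, and the inequality constraints are, in this order,

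$$
y_1+y_2\ge5,\qquad y_2+my_3\ge4,\qquad y_2-y_1\le2,\qquad -5\le y_j\le5\quad(j=1,2,3). \tag{6}
$$

Start (2) from zero multipliers, with the diminishing steps $\alpha_\theta^k=\alpha_\lambda^k=1/(k+4)$ for $k\ge-1$. This rule is one of those allowed in [1].

**Proposition 1.** *This instance satisfies Assumptions 1 and 2, with $\kappa=m^2$, $\beta=1$ and $\bar\delta^2\le20$. ASBSA never stops on it if $0<\epsilon<(\kappa-6)/8$.*

PROOF. The set $Y$ is compact, and $(4,4,1,0)$ satisfies (6) strictly, so Assumption 1 holds. The reduced Hessian is $\operatorname{diag}(1,1,m^2)$. Since $(2,4,0,0)\in Y$, we have $\bar\delta^2\le20$.

The point $y^*=(2,3,1/m,0)$ is feasible, the first two constraints are tight at it, and

$$
Ry^*=2\,(1,1,0,0)+(0,1,m,0).
$$

Hence it is optimal, with multipliers $(\lambda_1,\lambda_2)=(2,1)$ and $\mathcal J^*=7$.

First, we compute the iterates. While all other multipliers are zero, (2) gives $y=(\lambda_1,\ \lambda_1+\lambda_2,\ \lambda_2/m,\ 0)$. Put $\tau_k=1/(k+3)$. We claim that, for all $k\ge0$, the other multipliers are zero and

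$$
(\lambda_1^k,\lambda_2^k)=(2-\tau_k,\ 1+\tau_k),\qquad y^k=\big(2-\tau_k,\ 3,\ (1+\tau_k)/m,\ 0\big). \tag{7}
$$

At $y^{-1}=0$ only the first two constraints are violated, by $5$ and $4$. The first step thus gives $(5/3,4/3)$, which is (7) for $k=0$. At the point $y^k$ in (7), the first two residuals $C_iy^k-d_i$ are $\tau_k$ and $-\tau_k$. The other inequalities are strict and the equality holds. The next step therefore replaces $\tau_k$ by $(1-\frac1{k+4})\tau_k=\tau_{k+1}$, which proves the claim.

The iterates converge to a primal-dual optimum, so Assumption 2 holds. Moreover, the working set is $S=\{1\}$ at every iteration.

Next, we check the three tests. We have $y_S=(5/2,5/2,0,0)$ and $\mathcal J_S=25/4$. This point violates the second constraint, so Test 1 fails. A point passing Test 2 would minimize $\mathcal J$ on $V_S$ and hence equal $y_S$, so Test 2 fails too.

For Test 3, take $(1,-1,0,0)/\sqrt2$ and $(0,0,1,0)$ as the columns of $F_S$. Then $F_S^TRF_S=\operatorname{diag}(1,m^2)$ and $\beta_S=1$. On $Y\cap V_S$, the relations $y_1+y_2=5$ and $y_2-y_1\le2$ force $y_2\le7/2$, and hence $my_3\ge1/2$. Consequently,

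$$
\mathcal J_S+q_S(y)\ \ge\ \frac{25}4+\frac{(m^2y_3)^2}{2}\ \ge\ \frac{25}4+\frac{m^2}8\ >\ 7+\epsilon\ \ge\ g^k_{best}+\epsilon ,
$$

so Test 3 fails. ■

Both $\bar\delta/(2\beta)$ and $\bar\delta^2/(2\beta)$ are at most $10$ here. Taking $m=10$ and $\epsilon=11<94/8$ therefore contradicts either reading of [1, Lemma 3]. Letting $m\to\infty$ shows that the factor $\kappa-1$ in Theorem 1(ii) cannot be replaced by any function that is $o(\kappa)$.

**Remark 3.** The step that fails in [1] is its inequality (31). It bounds a minimum over the face $Y\cap V_S$ by a minimum over all of $Y$, although the latter may be attained off the face. In the example, $\|F_S^TRy\|\ge m/2$ on the face, while $\bar\delta\le\sqrt{20}$.

**Remark 4.** The example is nondegenerate: the active constraints at $y^*$ are linearly independent and strict complementarity holds. The dual error (7) follows a single decaying mode of the kind studied in [10], and that mode keeps one optimally active constraint strictly satisfied forever. This agrees with identification results such as [5], which detect the constraint through its positive multiplier rather than the sign of its residual.

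## 5. Conclusion

The two halves of inequality (4) give the two properties of ASBSA. The left half certifies every returned point. The right half, applied at $y^*$, shows that a convergent iteration is stopped when $\epsilon>(\kappa-1)(\mathcal J^*-\mathcal J_\emptyset)$. The threshold claimed in [1] fails in general, and linear dependence on $\kappa$ is necessary, although we have not determined the best constant. Working in the variables $R^{1/2}y$ removes the threshold altogether. These results concern the finiteness of the iteration and do not bound the cost of the cone programs.
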